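# Hidden Periods of Regular Groups: A Sharp log\* Threshold for Stationary Schedules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group can meet regularly without meeting periodically: once in every week, say, at an hour that changes each time. The Fourier transform of its timeline may then have no peak. We determine how much regularity guarantees that a period can be recovered anyway. Meetings form a stationary point process with light tails, each is seen independently with a fixed positive probability, and spurious ones arrive as a Poisson process. Counting for time $T$ gives the meeting rate to within about $T^{-1/2}$, whereas a Fourier peak locates it to within $1/T$.

Let $V(L)$ be the variance of the number of meetings in time $L$. If $V$ is bounded, our algorithm has error $o(1/T)$ in probability, without knowing the schedule or the noise. If $V(L)\le(\kappa+o(1))\log^*L$ with $\kappa<1/2$, then along an infinite sequence of $T$ it confines the rate to a set of measure $T^{-1+o(1)}$ with probability at least $1-2\kappa-o(1)$. For every $\kappa>1/2$ we construct a schedule obeying the same bound on which, at any positive rate of spurious meetings, no algorithm improves on $T^{-1/2-o(1)}$.

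**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Time series analysis; H.2.8 [Database Applications]: Data mining

**Keywords:** Groups, Periodicity, Point processes, Hyperuniformity

## 1. INTRODUCTION

Many groups keep a quota rather than a timetable. A reading club meets once a month, on whichever evening suits its members. A committee that skips a week makes up the meeting later. The gaps between meetings vary widely, but the number of meetings held so far stays close to a target.

Cook, Kenthapadi and Mishra [4] discovered group chats on Twitter by looking for hashtags with a large Fourier coefficient and a large autocorrelation. They point out that their method misses groups that are regular but not periodic, because such groups lack the structure it looks for. They also report that missed meetings and spurious bursts defeat the obvious alternative of averaging the gaps between bursts.

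Both obstacles are real. If a group meets at an independent uniform time within each week, its normalized Fourier coefficient tends to zero at every nonzero frequency [9]. Counting fares badly too. The true number of meetings in time $T$ is within a constant of its target, but noise adds fluctuations of order $\sqrt T$.

We ask whether regularity by itself forces a periodic structure that survives noise. We measure this by the precision with which the meeting rate can be found. A Fourier peak has width $1/T$, so a periodic group reveals its rate to that precision. A group that meets at Poisson times reveals its rate only to within $T^{-1/2}$. We show that regularity does force the first behavior, up to a threshold that we locate exactly.

**Contributions:** We model a schedule as a stationary point process with light tails, observed with independent misses and Poisson noise. We measure its irregularity by the variance $V(L)$ of the number of meetings in an interval of length $L$. We assume no independence or mixing among the meeting times.

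First, we give an algorithm that applies the Fourier transform to a sliding *product* over the observed bursts. It needs no knowledge of the schedule or the noise. Whenever $V$ is bounded, it finds the rate with error $o(1/T)$ in probability (Theorem 5.1).

Next, we show that a period persists when $V$ is unbounded, provided that
$$\kappa=\limsup_{L\to\infty}\frac{V(L)}{\log^*L}<\frac12 ,$$
where $\log^*$ is the iterated logarithm. Along an infinite sequence of observation lengths, the algorithm outputs a set of measure $T^{-1+o(1)}$ that contains the rate with probability at least $1-2\kappa-o(1)$ (Theorem 5.2).

Finally, we prove that both the function $\log^*$ and the constant $1/2$ are sharp (Theorem 5.4). For every $\varepsilon>0$ there is a schedule with $\kappa\le1/2+\varepsilon$ on which any positive rate of spurious bursts limits every algorithm to precision $T^{-1/2-o(1)}$. This holds even if the schedule's law is known up to its speed. Without noise, counting would find the rate of the same schedule to within $O(\sqrt{\log^*T}/T)$. We also show that the probability $1-2\kappa$ is optimal, and that the restriction to a sequence of lengths cannot be dropped.

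## 2. RELATED WORK

**Determining periodicity:** Classical frequency estimation assumes a periodic mean or intensity [8, 12], as do tests for periodicity in photon arrivals [2]. The acceptance theorem of [4] assumes equally spaced meetings. Yakir [15] recovers a lattice from independent random perturbations of its points. Klatt, Kim and Torquato [9] characterize the independent perturbations that erase all Fourier peaks. We allow arbitrary stationary dependence and do not assume an underlying lattice.

**Bounded fluctuations:** Aizenman, Goldstein and Lebowitz [1] proved that bounded count fluctuations force a periodic component in a stationary point process on the line. Familier and Galton [6] showed that a quantizer with bounded accumulated error produces spectral tones under some polynomial distortion. Both results concern noiseless data, and Theorem 5.1 can be read as a noise-tolerant, algorithmic form of the first. Processes with $V(L)=o(L)$ are called hyperuniform, and statistical inference for that property is studied in [3]. We know of no earlier threshold for recovering the period of such a process under noise.

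**Origins of the techniques:** The noiseless version of our product is the twist operator of Lieb, Schultz and Mattis [10], used by Resta [11] to define position in a periodic system. Finding a quiet scale by pigeonhole, at tower-type cost, is familiar from the regularity lemma, where Gowers [7] showed that the cost is necessary. Our lower bound uses Widrow's observation that a band-limited density hides a quantization grid [14]. The number $1/4$ behind our constant is also the least error variance of a dithered quantizer whose first two error moments do not depend on its input [13].

## 3. PRELIMINARIES

We separate the meetings that a group holds from what an observer sees.

**DEFINITION 3.1.** *A* schedule *is a stationary point process $N$ on $\mathbf R$ with rate $\lambda\in(0,\infty)$ and light tails: for every $z>1$ there is $C$ such that $\mathbf E z^{N(0,L]}\le e^{CL}$ for all $L\ge1$. Its* period *is $1/\lambda$, its* irregularity *is $V(L)=\operatorname{Var}N(0,L]$, and its* index *is $\kappa=\limsup_{L\to\infty}V(L)/\log^*L$.*

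Here $\log^*L$ is the number of times the natural logarithm must be applied to $L$ to reach a value at most 1. Changing the speed of a schedule does not change its index.

The tail condition holds whenever meetings have a minimum separation. For an example with bounded $V$, let meeting $j$ occur at time $(j+U+d_j)/\lambda$, where $(d_j)$ is any bounded stationary sequence of delays and $U$ is an independent uniform variable on $[0,1)$. This includes groups that meet once per calendar week and choose each hour in light of all earlier ones. In contrast, meeting *at least* once a week is compatible with $V$ growing linearly.

**DEFINITION 3.2.** *The* timeline *$M$ is obtained by keeping each meeting independently with probability $p\in(0,1]$ and adding an independent Poisson process of rate $b\ge0$. Its points are called* bursts*. We observe $M$ on $[0,2T]$.*

### 3.1 Notation

Write $e(x)=e^{2\pi ix}$. For a signal $Z$, let
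$$\langle Z\rangle=\frac1T\int_0^TZ(t)\,dt,\qquad \hat Z(\xi)=\frac1T\int_0^TZ(t)e(-\xi t)\,dt.$$
We use a short window $W=(\log T)^{1/4}$ and a long window $H=\exp(\sqrt{\log T})$. Both $e^{O(W)}$ and $H$ are $T^{o(1)}$. The *ramp* of width $w$ is $r_w(s)=\max(1-s/w,0)$ for $s>0$.

The *surplus* of meetings at time $t\ge0$ is $G(t)=N(0,t]-\lambda t$, and $G_w(t)$ is the average of $G$ over $[t,t+w]$. Limits are taken as $T\to\infty$ with the schedule, $p$ and $b$ fixed.

## 4. FINDING HIDDEN PERIODS

Algorithm 1 first estimates the noise, then converts the timeline into product signals, and finally looks for Fourier peaks in those signals.

---
**Algorithm 1** FINDHIDDENPERIOD

**Input:** Timeline $M$ on $[0,2T]$.
**Output:** Estimate $\hat\lambda$ and candidate set $\mathcal C$.

1. Compute $\hat p,\hat b$ with Algorithm 2. (§4.2)
2. For each integer $1\le n\le W$ and each $u\in\{0,\pm H^{-1/2}\}$, form the signal $Z_{n,u}$ in (2), using $\hat p,\hat b$ for $p,b$.
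3. Let $\hat\lambda$ maximize $|\hat Z_{1,0}|$. (§4.1)
4. Let $\mathcal C=\{\xi:|\hat Z_{n,u}(n\xi)|\ge H^{-2}\text{ for some }n,u\}$. If its Lebesgue measure exceeds $H^5/T$, replace it by the empty set. (§4.3)

---

### 4.1 The Product Signal

Suppose first that there is no noise. Summing a ramp over the meetings gives
$$\sum_{x\in N,\ x>t}r_w(x-t)=\lambda t+G_w(t)+\lambda w/2-N(0,t].$$
The last term is an integer, so it disappears when we apply $e(\cdot)$. Put
$$z(s)=e\big(nr_W(s)+u(r_W(s)-r_H(s))\big),\qquad Y=G_W-G_H.$$
Then, for a constant $c_{n,u}$ of modulus one,
$$A_{n,u}(t):=\prod_{x\in N\cap(t,t+H]}z(x-t)=c_{n,u}\,e\big(n\lambda t+nG_W(t)+uY(t)\big).\tag1$$
In particular, $A_{1,0}$ is a tone of frequency $\lambda$ whose phase is the smoothed surplus. If the smoothed surplus barely moves, the tone is almost pure, however erratic the individual meetings are.

### 4.2 Removing the Noise

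We cannot compute (1) from the timeline, but we can compute
$$Z_{n,u}(t)=\exp\Big(-\frac bp\int_0^H(z(s)-1)\,ds\Big)\prod_{x\in M\cap(t,t+H]}\Big(1+\frac{z(x-t)-1}{p}\Big).\tag2$$
Given $N$, a meeting at $x$ contributes a factor with mean $z(x-t)$. The expected contribution of the Poisson bursts cancels the exponential. Hence $\mathbf E[Z_{n,u}(t)\mid N]=A_{n,u}(t)$.

The variance of (2) can be exponential in the short window. We can therefore smooth the surplus only over a window of about logarithmic length, and its fluctuations between that scale and $T$ remain. Each such range of scales adds one to $\log^*$, which is how that function arises.

Algorithm 2 finds the noise parameters by estimating $\lambda p^2$ and $\lambda p^3$. If a quantity in either algorithm is undefined, we return $\hat\lambda=0$ and $\mathcal C=\emptyset$.

---
**Algorithm 2** ESTIMATENOISE

**Input:** Timeline $M$.
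**Output:** Estimates $\hat p,\hat b$.

1. Let $L=T^{1/4}$, $J=\lfloor T/L\rfloor$ and $M_j=M((j-1)L,jL]$.
2. For $k=1,2$, let $\psi_k=J^{-1}\sum_{j=1}^J(1+ik/\sqrt L)^{M_j}$.
3. Let $s_2=2\log|\psi_1|$ and $s_3=-\frac12\sqrt L\arg(\psi_2/\psi_1^2)$, using the principal argument.
4. Return $\hat p=s_3/s_2$ and $\hat b=M(0,T]/T-s_2/\hat p$.

---

### 4.3 Exposing a Scrambled Phase

A schedule can erase the peak of $A_{1,0}$ by making $G_W$ uniform modulo one. The signals with $u\ne0$ counter this by testing whether $Y^2$ is correlated with the phase. Whenever $Y$ is congruent to $1/2$ modulo one, we have $Y^2\ge1/4$. So if $G_H$ is nearly constant and the average of $Y^2$ is below $1/4$, either the phase is not uniform or such a correlation exists. In both cases there is a peak. A count involves the surplus at two endpoints, which turns $1/4$ into the threshold $1/2$.

## 5. THEORETICAL ANALYSIS OF ALGORITHM 1

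We first show that the algorithm succeeds on sufficiently regular schedules (§5.1), and then that no algorithm can succeed under a weaker condition on the growth of $V$ (§5.2).

### 5.1 Algorithm 1 finds the period of a regular group

Both theorems hold for every $p\in(0,1]$ and $b\ge0$.

**THEOREM 5.1.** *For every schedule with bounded $V$, we have $T(\hat\lambda-\lambda)\to0$ in probability as $T\to\infty$.*

**THEOREM 5.2.** *For every schedule of index $\kappa<1/2$ there is a sequence of lengths $T\to\infty$, the same for all speeds of the schedule, along which*
$$\liminf\ \Pr[\lambda\in\mathcal C]\ge1-2\kappa.$$
*The set $\mathcal C$ always has measure at most $T^{-1+o(1)}$. If $\kappa=0$, then also $T(\hat\lambda-\lambda)\to0$ in probability along this sequence.*

The proofs appear in Appendix A.

### 5.2 No algorithm succeeds beyond the threshold

When $p$ and $b$ are known and $V(L)=O(L)$, the count $(M(0,T]/T-b)/p$ estimates $\lambda$ with root mean square error $O(T^{-1/2})$. We call a schedule hidden if nothing substantially better is possible.

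**DEFINITION 5.3.** *Run a schedule of rate one at a speed $\lambda$ drawn uniformly from $[1,2]$. The schedule is* hidden *along an unbounded set of lengths if the following holds for all $p\in(0,1]$, $b>0$ and $\gamma>0$. For every rule that maps the timeline to a set of measure at most $T^{-1/2-\gamma}$, the probability that the set contains $\lambda$ tends to zero along those lengths. The rule may depend on $p$, $b$ and the law of the rate-one schedule.*

**THEOREM 5.4.**

*(a) For every $\varepsilon>0$, some schedule of index at most $1/2+\varepsilon$ is hidden along all lengths.*

*(b) For every function $\omega\ge1$ tending to infinity, some schedule with $V(L)=O(\omega(L))$ is hidden along an infinite sequence of lengths.*

Part (a) matches Theorem 5.2. Part (b) shows that boundedness in Theorem 5.1 cannot be replaced by any growth condition.

The construction divides time into cells of widely varying lengths. After each long cell, the group adopts a new real-valued offset from its quota, with variance close to $1/4$. It reaches the offset by adjusting the number of meetings in that cell, where the Poisson noise conceals the adjustment. Cells of length $\ell$ hide the phase for a time exponential in a power of $\ell$, so $\log^*L+O(1)$ levels of cells suffice up to scale $L$. The proof appears in Appendix B.

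**Note 1.** The probability $1-2\kappa$ is optimal. Follow the schedule of part (a) with probability $\theta=\kappa/(1/2+\varepsilon)$, and a uniformly shifted copy of $\mathbf Z$ otherwise. The mixture has index at most $\kappa$, and every rule in Definition 5.3 succeeds on it with probability at most $1-\theta+o(1)$.

**Note 2.** The convergence in Theorem 5.1 can take a tower of time to begin. Using only the first $k$ levels of the construction gives $\sup V=O(k)$. The indistinguishability bound of Lemma B.5 still holds, uniformly in $k$, up to a length that exceeds a tower of exponentials of height $k$.

## 6. CONCLUSIONS AND FUTURE WORK

For stationary schedules with light tails, keeping a quota forces a period that survives independent misses and Poisson noise. Bounded irregularity guarantees recovery at all large lengths. An index below $1/2$ guarantees it, with positive probability and up to a small candidate set, at infinitely many lengths. No larger bound on the index gives such a guarantee.

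These results are asymptotic, and we have not tested the algorithm on data. The threshold concerns the worst case, so particular schedules above it may still have recoverable periods. We leave open the case $\kappa=1/2$, the lower bound when meetings are missed but $b=0$, and whether a point estimate can replace the candidate set for $0<\kappa<1/2$. It would also be useful to allow a background with a daily cycle, and to combine the product signal with the cohesion test of [4].

## APPENDIX

## A. PROOF OF THEOREMS 5.1 AND 5.2

Throughout this appendix $\kappa<\infty$, and constants may depend on the schedule, $p$ and $b$. "With high probability" means with probability tending to one. Note that $M$ inherits the light tails of $N$.

### A.1 Results about the Noise

**LEMMA A.1.** *With high probability, $|\hat p-p|+|\hat b-b|\le T^{-1/10}$.*

PROOF. Let $N_j=\lambda L+\Delta_j$ be the number of meetings in the $j$-th block of Algorithm 2. By light tails, with high probability every $N_j$ is at most $CL$. We work on this event.

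Put $v=k/\sqrt L$. Given $N$, the terms $(1+iv)^{M_j}$ are independent, with means $(1+ipv)^{N_j}e^{ibLv}$ and second absolute moments $(1+pv^2)^{N_j}e^{bLv^2}=O(1)$. So $\psi_k$ is within $O_P(J^{-1/2})$ of its conditional mean.

The number $\zeta=\log(1+ipv)$ has modulus $O(L^{-1/2})$ and real part $O(1/L)$. Hence $e^{\Delta_j\zeta}=1+\Delta_j\zeta+O(\Delta_j^2/L)$. Also $\mathbf E\Delta_j^2=V(L)$ and $\mathbf E(\sum_j\Delta_j)^2=V(JL)$ are both $O(\log T)$. Averaging over $j$ and expanding $\lambda L\zeta$ gives
$$\psi_k=\exp\Big(ik\sqrt L(\lambda p+b)+\frac{\lambda p^2k^2}2-\frac{i\lambda p^3k^3}{3\sqrt L}\Big)\Big(1+O_P\Big(\frac{\log T}L\Big)\Big).$$
Thus $s_2$ and $s_3$ estimate $\lambda p^2$ and $\lambda p^3$ with error $O_P(T^{-1/8}\log T)$. Finally, $M(0,T]/T=\lambda p+b+O_P(T^{-1/2})$. □

**LEMMA A.2.** *With high probability, all the signals computed by Algorithm 1 satisfy $\sup_\xi|\hat Z_{n,u}(\xi)-\hat A_{n,u}(\xi)|\le T^{-1/20}$.*

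PROOF. First use the true $p$ and $b$. When $|z|=1$,
$$\Big|1+\frac{z-1}p\Big|^2=1+\frac{1-p}{p^2}|z-1|^2,\qquad 1-\operatorname{Re}z=\frac{|z-1|^2}2.$$
For $s>W$ we have $|z(s)-1|^2\le4\pi^2/H$. So for all $n$ and $u$,
$$|Z_{n,u}(t)|\le B(t):=\exp\big(C(W+M(t,t+W]+M(t,t+H]/H)\big).$$
Light tails, with the Cauchy–Schwarz and Jensen inequalities, show that every fixed moment of $B(t)$ is $e^{O(W)}=T^{o(1)}$.

Let $R=Z_{n,u}-A_{n,u}$ and $\Gamma(d)=\int_0^{T-d}R(t+d)\overline{R(t)}\,dt$. Expanding the square gives
$$\sup_\xi|\hat R(\xi)|^2\le\frac2{T^2}\int_0^T|\Gamma(d)|\,\mathrm dd.$$
Given $N$, the variable $R(t)$ has mean zero and depends only on the misses and spurious bursts in $(t,t+H]$. If $d>H$ and $|t-s|>H$, then
$$\mathbf E\big[R(t+d)\overline{R(t)}\,\overline{R(s+d)}R(s)\big]=0,$$
because the earliest factor is conditionally independent of the other three. Hence $\mathbf E|\Gamma(d)|^2\le T^{1+o(1)}$ for $d>H$. For $d\le H$ we use $\mathbf E|\Gamma(d)|\le T^{1+o(1)}$. Together these give $\mathbf E\sup|\hat R|^2\le T^{-1/2+o(1)}$. By Markov's inequality and a union bound over at most $3W$ signals, all the errors are at most $T^{-1/5}$ with high probability.

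The bound $B(t)$ remains valid for parameters in a small neighborhood of $(p,b)$, and with any one factor of the product removed. So the derivatives of (2) in the two parameters are at most $C(H+M(t,t+H])B(t)$ in that neighborhood. The time average of this bound has expectation $T^{o(1)}$. By Lemma A.1, substituting $\hat p,\hat b$ changes every $\hat Z_{n,u}(\xi)$ by at most $T^{-1/15}$ with high probability. □

### A.2 Results about the Surplus

The process $G$ is centered, is mean-square continuous, has stationary increments, and satisfies $\mathbf EG(L)^2=o(L^2)$. The spectral theorem for such processes [5, Ch. XI, §11] gives a measure $\nu$ on $\mathbf R\setminus\{0\}$ with $\int\min(1,\xi^2)\,d\nu<\infty$ such that
$$\mathbf E\Big|\int G\,dm\Big|^2=\int\Big|\int e(\xi t)\,m(dt)\Big|^2\nu(d\xi)\tag3$$
for every compactly supported finite signed measure $m$ of total mass zero. In particular, $V(L)=\int|e(\xi L)-1|^2d\nu$.

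Let $\mathcal E(x)=\nu\{|\xi|\ge\lambda/x\}$. This function does not depend on the speed of the schedule. For $|\xi|\ge\lambda/x$, the average of $|e(\xi L)-1|^2$ over $L\in[0,x^2]$ is at least $2-2/(\lambda x)$. It follows that
$$\mathcal E(x)\le(\kappa/2+o(1))\log^*x,\tag4$$
and that $\mathcal E$ is bounded if $V$ is bounded. Define
$$a(T)=\mathcal E(T^2)-\mathcal E(\sqrt W),\qquad a'(T)=\mathcal E(T^2)-\mathcal E(\sqrt H).$$

**LEMMA A.3.** *Uniformly for $0\le t\le T$,*

*(i) $\mathbf E|G_W(t)-G_W(0)|^2\le4a(T)+o(1)$;*

*(ii) $\mathbf E|G_H(t)-G_H(0)|^2\le4a'(T)+o(1)$;*

*(iii) $\mathbf EY(t)^2\le a(T)+4a'(T)+o(1)$.*

PROOF. Let $k_w(\xi)=w^{-1}\int_0^we(\xi s)\,ds$, so that $|k_w|\le\min(1,1/(w|\xi|))$ and $|1-k_w|\le\pi w|\xi|$. By (3), the three quantities are the squared $L^2(\nu)$ norms of $(e(\xi t)-1)k_W$, $(e(\xi t)-1)k_H$ and $k_W-k_H$. Each of these functions has modulus at most 2.

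On $|\xi|<\lambda/T^2$ they are $O(T|\xi|)$, and the integral of $\xi^2$ over this range is $O(T^{-4}V(T^2/2\lambda))$. So this range contributes $o(1)$.

On $|\xi|\ge\lambda/\sqrt w$ we have $|k_w|^2=O(1/w)$, and $\mathcal E(\sqrt w)/w\to0$ by (4). This proves (i) and (ii), and also disposes of the range $|\xi|\ge\lambda/\sqrt W$ in (iii).

To finish (iii), use $|k_W-k_H|\le1+O(H^{-1/2})$ on $\lambda/\sqrt H\le|\xi|<\lambda/\sqrt W$. This range contributes at most $a(T)+o(1)$, and the remaining range contributes at most $4a'(T)$. □

**LEMMA A.4 (QUIET SCALES).** *There is a sequence $T\to\infty$, determined by $\mathcal E$ and $\kappa$, along which $\limsup a(T)\le\kappa/2$ and $a'(T)\to0$.*

PROOF. Fix a positive integer $J$, put $\alpha=8\cdot3^J$, and define $x_0=2$ and $x_{k+1}=\exp(x_k^\alpha)$. The numbers $y_k=2\alpha x_k^\alpha$ satisfy $y_{k+1}=2\alpha e^{y_k/2}\le e^{y_k}$. So $\log^*x_k\le k+O(1)$. By (4), infinitely many $k$ satisfy
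$$\mathcal E(x_{k+1})-\mathcal E(x_k)\le\kappa/2+1/J.$$
For such a $k$, consider the $J$ lengths given by $\log T=x_k^{8\cdot3^j}$, $0\le j<J$. Each has $(\sqrt W,T^2]\subseteq(x_k,x_{k+1}]$, so $a(T)\le\kappa/2+1/J$. Their intervals $(\sqrt H,T^2]$ are disjoint, so one of them also has $a'(T)\le(\kappa/2+1)/J$. Choose one such length for each $J$, with $k$ large enough that the lengths tend to infinity. □

### A.3 Locating the Peak

PROOF OF THEOREM 5.1. If $V$ is bounded, then $\mathcal E$ is bounded and increasing, so $a(T)\to0$. Lemma A.3(i) gives $\langle|e(G_W-G_W(0))-1|\rangle\to0$ in probability. By (1) and Lemma A.2,
$$\sup_\xi\left|\,|\hat Z_{1,0}(\xi)|-\left|\frac{\sin\pi T(\xi-\lambda)}{\pi T(\xi-\lambda)}\right|\,\right|\to0$$
in probability. Hence every maximizer satisfies $T(\hat\lambda-\lambda)\to0$ in probability. □

PROOF OF THEOREM 5.2. Use the sequence from Lemma A.4. If $\kappa=0$ then $a(T)\to0$ along it, and the preceding proof gives the claim about $\hat\lambda$.

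Since $|A_{n,u}|=1$, Plancherel's theorem gives $\int|\hat A_{n,u}|^2=1/T$. On the event of Lemma A.2, the set formed in step 4 therefore has measure at most $12WH^4/T\le H^5/T$ and is not discarded. It remains to show that it contains $\lambda$.

Fix $\delta\in(0,1/12)$. By Lemma A.3(iii) and Markov's inequality, the event
$$\langle Y^2\rangle\le1/4-3\delta\tag5$$
has probability at least $1-2\kappa/(1-12\delta)-o(1)$.

Let $y_0=\sqrt{1/4-\delta/2}$ and fix $y_1\in(y_0,1/2)$. Let $F(y)=\sum_{|n|\le m}F_ne(ny)$ be a Fejér kernel centered at $1/2$, with $m$ large enough that $F\le\delta$ on $[-y_1,y_1]$. Then $F\ge0$, $F_0=1$ and $|F_n|\le1$. Put $u_0=H^{-1/2}$ and
$$q(y)=\frac{\sin^2(\pi u_0y)}{(\pi u_0)^2}-\Big(\frac14-\delta\Big).$$
We have $-1/4\le q(y)\le y^2-1/4+\delta$. For large $T$, also $q(y)\ge0$ whenever $y_0\le|y|\le1/(2u_0)$.

Consider the signal $q(Y(t))F(G_W(t)-G_H(0))$. Call $t$ *exceptional* if $|G_H(t)-G_H(0)|>y_1-y_0$ or $|Y(t)|>1/(2u_0)$. By Lemma A.3, the fraction of exceptional times tends to zero in probability. At such times the signal is at least $-\max F$. At any other time, either $q(Y)\ge0$ or the argument of $F$ lies in $[-y_1,y_1]$, so the signal is at least $-\delta/4$. Thus, with high probability,
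$$\big\langle q(Y)\,F(G_W-G_H(0))\big\rangle\ge-\delta.$$
Expand $F$. On the event (5), the term $n=0$ is $\langle q(Y)\rangle\le-2\delta$, so the other terms sum to at least $\delta$. Since $q$ is real, some $1\le n\le m$ satisfies
$$|\langle q(Y)e(nG_W)\rangle|\ge\delta/(2m).$$
The function $q(y)$ is a linear combination of $1$, $e(u_0y)$ and $e(-u_0y)$ whose coefficients have absolute sum at most $H$. By (1), some $u\in\{0,\pm u_0\}$ has $|\hat A_{n,u}(n\lambda)|\ge\delta/(2mH)$. For large $T$ we have $m\le W$, and Lemma A.2 gives $|\hat Z_{n,u}(n\lambda)|\ge H^{-2}$. So $\lambda\in\mathcal C$. Letting $\delta\to0$ completes the proof. □

## B. PROOF OF THEOREM 5.4

Write TV for total variation distance. We use the standard Hellinger bound for product densities:
$$\mathrm{TV}\Big(\prod_ig_i,\prod_ig_i'\Big)^2\le\sum_i\big\|\sqrt{g_i}-\sqrt{g_i'}\big\|_2^2.\tag6$$
A function has *bandwidth* $\beta$ if its Fourier transform, taken with kernel $e(-\xi x)$, vanishes outside $[-\beta,\beta]$.

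### B.1 Noise Erases the Phase

**LEMMA B.1.** *For every $\varepsilon>0$ there are $\eta\in(0,1)$ and an even continuous probability density $f$ with bandwidth $1-\eta$, variance $\sigma^2\le1/4+\varepsilon/2$, and $f(x)\le Ce^{-c\sqrt{|x|}}$.*

PROOF. Take the function equal to $\cos(\pi\xi/(1-2\eta))$ on $|\xi|\le1/2-\eta$ and zero elsewhere. Let $\phi$ be its convolution with the law of $\sum_{j\ge1}\eta U_j/(4j^2)$, where the $U_j$ are independent and uniform on $[-1,1]$. Then $\phi$ is supported on $|\xi|\le(1-\eta)/2$, so
$$f(x)=\Big|\int\phi(\xi)e(x\xi)\,d\xi\Big|^2\Big/\|\phi\|_2^2$$
is a density of bandwidth $1-\eta$. The characteristic function of the random sum is a product of sinc factors. For large $|x|$, at least $c\sqrt{|x|}$ of them have modulus at most $1/2$, which gives the decay. The variance is $\|\phi'\|_2^2/(4\pi^2\|\phi\|_2^2)$, which tends to $1/4$ as $\eta\to0$. □

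Fix $\varepsilon$, $\eta$ and $f$ from now on.

**LEMMA B.2.** *For all large $\mu$ there is a bounded continuous probability density $g$ of bandwidth $\eta/4$ such that $\|\sqrt{g(\cdot+d)}-\sqrt g\|_2\le|d|$ for all real $d$, and the restriction of $g$ to $\mathbf Z$ is a probability mass function within total variation $\exp(-\mu^{1/3})$ of $\mathrm{Poisson}(\mu)$.*

PROOF. Let $h$ be the square root of the Poisson mass function, and let
$$\tilde h(x)=\int_{-\eta/8}^{\eta/8}e(x\xi)\sum_nh(n)e(-n\xi)\,d\xi.$$
By Plancherel's theorem, $\tilde h$ has the same norm in $L^2(\mathbf R)$ as in $\ell^2(\mathbf Z)$, and $\|\tilde h(\cdot+d)-\tilde h\|_2\le|d|\,\|\tilde h\|_2$. So $g=|\tilde h|^2/\|\tilde h\|_2^2$ has all the required properties, except possibly the total variation bound. That distance is at most
$$2\|h-\tilde h\|_{\ell^2}\le2(2/\eta)^r\|\nabla^rh\|_{\ell^2},$$
where $\nabla^r$ is the $r$-th forward difference. We take $r=\lceil\mu^{1/3}\rceil$.

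Extend $h$ analytically to the right half-plane by $h(z)^2=e^{-\mu}\mu^z/\Gamma(z+1)$. For real $x\ge0$ we have $h(x)\le1$, because $\Gamma(x+1)\ge\int_\mu^\infty t^xe^{-t}dt\ge\mu^xe^{-\mu}$. For $x\ge\mu/4$ and $|y|\le\sqrt\mu$, the product formula for $\Gamma$ gives
$$|h(x+iy)|^4=h(x)^4\prod_{j\ge1}\Big(1+\frac{y^2}{(x+j)^2}\Big)\le e^{y^2/x}\le e^4.$$
Cauchy's estimate now gives $|\nabla^rh(n)|\le e\,r!\,\mu^{-r/2}$ for $\mu/2\le n\le2\mu$. By Poisson tail bounds, the remaining $n$ contribute at most $2^re^{-c\mu}$ to the $\ell^2$ norm. The distance is therefore at most
$$2(2/\eta)^r\big(e\sqrt{2\mu}\,(r/\sqrt\mu)^r+2^re^{-c\mu}\big),$$
which is below $\exp(-\mu^{1/3})$ for large $\mu$. □

The next lemma is the main step. An observer sees a sequence exactly modulo one, and sees its integer increments with noise. The lemma says that the data depend only on the increments of the sequence's mean.

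**LEMMA B.3.** *Let $X_1,\dots,X_S$ have density $f$, and let $Q_1,\dots,Q_{S-1}$ be integers whose mass functions are restrictions of densities $g_s$ as in Lemma B.2, all independent. For $m\in\mathbf R^S$, write $m_s+X_s=I_s+U_s$ with $I_s\in\mathbf Z$ and $U_s\in[0,1)$. Let $\mathcal L_m$ be the joint law of all $U_s$ and all $J_s=I_{s+1}-I_s+Q_s$. Then*
$$\mathrm{TV}(\mathcal L_m,\mathcal L_{m'})^2\le\sum_{s<S}\big((m_{s+1}-m_s)-(m'_{s+1}-m'_s)\big)^2.$$

PROOF. The density of $\mathcal L_m$ at $(u,j)$ is $\sum_{y\in\mathbf Z^S}\Psi(y)$, where
$$\Psi(y)=\prod_{s\le S}f(y_s+u_s-m_s)\prod_{s<S}g_s(j_s-y_{s+1}+y_s).$$
The function $\Psi$ is continuous and rapidly decreasing on $\mathbf R^S$. Each variable occurs in one factor $f$ and at most two factors $g$, so $\Psi$ has bandwidth $1-\eta/2$ in each variable. By Poisson summation, the sum equals $\int\Psi$, which is
$$\int\prod_{s\le S}f(x_s)\prod_{s<S}g_s\big(v_s-(m_{s+1}-m_s)-(x_{s+1}-x_s)\big)\,dx,\qquad v_s=j_s+u_{s+1}-u_s.$$
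The map $(u,j)\mapsto(u_1,v)$ is a measure-preserving bijection from $[0,1)^S\times\mathbf Z^{S-1}$ to $[0,1)\times\mathbf R^{S-1}$. In these coordinates, $u_1$ is uniform and independent of $v$. The law of $v$ is a mixture over $x$ of products of translates of the $g_s$. Apply (6) for each $x$. □

### B.2 The Schedule

Let $\ell_0$ be a large constant and $\ell_{k+1}=\exp(\ell_k^{1/10})$. The numbers $y_k=\ell_k^{1/10}/20$ satisfy $y_{k+1}\ge e^{y_k}$, so at most $\log^*L+O(1)$ of the $\ell_k$ are at most $L$. Let $\rho(x)=\cos^2(\pi x/2)$ on $[-1,1]$. This is a density whose square root is Lipschitz on $\mathbf R$. Fix a set $\mathcal K$ of positive integers, called the *active levels*.

*Cells.* A cell has level $k\ge1$ with probability $\ell_k^{-4}$, and level 0 otherwise. A cell of level $k$ has length $\ell_k(2+R)$ with $R\sim\rho$. Lay independent cells end to end, using the stationary version of this renewal process. Call the cut points $a_i$, with $a_0<0\le a_1$.

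*Offsets.* Each cut point $i$ carries a value $X_{k,i}$ for every $k\ge0$. Its law is $\rho$ for $k=0$, and $f$ conditioned on $|x|\le\ell_k/10$ for $k\in\mathcal K$. For other $k$ it is zero. The value at level $k$ is unchanged across a cell of level below $k$, and is redrawn independently across any other cell. Given the cells, different levels are independent. With $U$ an independent uniform variable on $[0,1)$, put
$$\Theta_i=U+\sum_k(X_{k,i}-X_{k,0}),\qquad n_i=\lfloor a_i+\Theta_i\rfloor.$$
The sum has finitely many nonzero terms.

*Meetings.* Place $n_{i+1}-n_i$ independent uniform points in the cell $(a_i,a_{i+1}]$. Across a cell of level $k$ we have $|\Theta_{i+1}-\Theta_i|\le\ell_k/2-1$, so this number is nonnegative and at most twice the cell's length.

**LEMMA B.4.** *This process is a schedule of rate one, and*
$$\sqrt{V(L)}\le\big(2\sigma^2\,\#\{k\in\mathcal K:\ell_k\le L\}\big)^{1/2}+C,$$
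*where $C$ does not depend on $L$ or $\mathcal K$.*

PROOF. Moving the origin adds to $U$ a quantity determined by the cells and the $X$'s. The counts depend only on $U$ modulo one, which remains uniform and independent. So the process is stationary. Given the cells, each cell's expected count equals its length, so the rate is one. Given the cells and their counts, $N(0,L]$ is a sum of independent Bernoulli variables with mean at most $2L$. This gives light tails.

For $t\in(a_i,a_{i+1}]$, write $i(t)=i$ and $\beta(t)=n_i+N(a_i,t]-t-\Theta_i$. Then
$$N(0,L]-L=\Theta_{i(L)}-\Theta_0+\beta(L)-\beta(0).$$
The cell containing $t$ has level $k$ with probability $O(\ell_k^{-3})$, and in that case $|\beta(t)|=O(\ell_k)$. So $\mathbf E\beta(t)^2=O(1)$.

Given the cells, $\Theta_{i(L)}-\Theta_0$ is a sum of independent centered terms, one per level. Level 0 has variance $O(1)$. An active level $k$ has variance at most $2\sigma^2$, and its term vanishes unless a cell of level at least $k$ meets $[0,L]$. When $\ell_k>L$, that event has probability $O(\sum_{j\ge k}\ell_j^{-4}(L+\ell_j))=O(\ell_k^{-3})$, which is summable. The triangle inequality in $L^2$ completes the proof. □

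### B.3 Nearby Speeds Look Alike

Let $K=K(T)$ be the least $k$ with $\ell_k\ge(\log T)^5$. For large $T$ we have $K\ge1$ and $\ell_K\le\exp(\sqrt{\log T})=T^{o(1)}$. Let $P_\lambda$ be the law of the observed timeline when the schedule runs at speed $\lambda$.

**LEMMA B.5.** *Let $p\in(0,1]$ and $b>0$. If $K(T)\in\mathcal K$, then*
$$\mathrm{TV}(P_\lambda,P_{\lambda'})\le T^{1/2+o(1)}|\lambda-\lambda'|+o(1),$$
*uniformly in $\lambda,\lambda'\in[1,2]$ and in $\mathcal K$.*

PROOF. Thinning a timeline with parameters $(1,b/p)$ gives one with parameters $(p,b)$, so we may assume $p=1$. Put $\delta=|\lambda-\lambda'|$.

At speed $\lambda$ the cut points are $t_i=a_i/\lambda$, and $n_i=\lfloor\lambda t_i+\Theta_i\rfloor$. Consider the first $\lceil2T\rceil+1$ cells, starting with the one containing the origin. They cover $[0,2T]$. Reveal their endpoints, their levels, and the total number of bursts in each. Given these data, the bursts are uniform within each cell. It therefore suffices to compare the laws of these data.

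*The cells.* The law of the levels does not depend on $\lambda$, and neither does the relative position of the origin in its cell. Given the levels, the lengths are independent. Since $\sqrt\rho$ is Lipschitz, each length contributes $O(\delta^2)$ to (6). This also holds for the size-biased first cell. So the laws of the cells differ by $O(\delta\sqrt T)$, and it remains to compare the counts given the cells.

Call a cell *long* if its level is at least $K$. The long cells divide the cut points into runs $s=1,\dots,S$. Let $t(s)$ be the first cut point of run $s$, and let $s(i)$ be the run containing $t_i$. With high probability every run has at most $3\ell_K^4\log T$ cut points, and hence diameter $T^{o(1)}$. Cell lengths have finite second moments, so with high probability their squares sum to at most $T\log T$. We may therefore fix cells for which
$$\sum_i\big(t_i-t(s(i))\big)^2+\sum_{s<S}\big(t(s+1)-t(s)\big)^2\le T^{1+o(1)}.\tag7$$

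*The counts.* Let $K'$ be the maximum of $K$ and the levels of these cells. The variable $U'=(U-\sum_{k\le K'}X_{k,0})\bmod1$ is uniform and independent of the $X$'s. Replacing $\Theta_i$ by $U'+\sum_{k\le K'}X_{k,i}$ leaves the counts unchanged. Condition on $U'$ and on the offsets of all levels other than $0$ and $K$.

The level-$K$ offset takes one value $X_s$ on run $s$, independently for different runs. Write $\lambda t(s)+X_s=I_s+U_s$ as in Lemma B.3. For $i$ in run $s$,
$$n_i=I_s+\lfloor U_s+D_i\rfloor,\qquad D_i=X_{0,i}+\lambda(t_i-t(s))+d_i,$$
where $d_i$ is fixed by the conditioning. Let $Q_s$ be the number of spurious bursts in the long cell after run $s$. The burst counts are a function, not involving $\lambda$, of three independent objects:

1. The numbers of spurious bursts in the cells that are not long. Their law does not depend on $\lambda$.
2. The vector $(D_i)$. By (6) and (7), its laws at the two speeds differ by at most $\delta T^{1/2+o(1)}$.
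3. The variables $U_s$ and $I_{s+1}-I_s+Q_s$.

For the third object, replace the truncated law of each $X_s$ by $f$, and the Poisson law of each $Q_s$ by its approximation from Lemma B.2. There are $O(T)$ replacements, and each Poisson mean is at least $b\ell_K/2$. The total cost in TV is
$$O(T)\Big(e^{-c\sqrt{\ell_K}}+e^{-(b\ell_K/2)^{1/3}}\Big)=o(1),$$
since $\ell_K\ge(\log T)^5$. Now apply Lemma B.3 with $m_s=\lambda t(s)$ and $m_s'=\lambda't(s)$. By (7), the remaining distance is at most $\delta T^{1/2+o(1)}$. □

PROOF OF THEOREM 5.4. Consider lengths $T\to\infty$ with $K(T)\in\mathcal K$, and a rule whose output $\mathcal C$ has measure at most $T^{-1/2-\gamma}$. Divide $[1,2]$ into equal intervals of length $\delta\sim T^{-1/2-\gamma/2}$. For such an interval $I$ and a fixed $\lambda_0\in I$, Lemma B.5 gives
$$\int_IP_\lambda[\lambda\in\mathcal C]\,d\lambda\le\int_IP_{\lambda_0}[\lambda\in\mathcal C]\,d\lambda+o(\delta)\le T^{-1/2-\gamma}+o(\delta)=o(\delta),$$
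uniformly in $I$. Summing over the intervals shows that the schedule is hidden along these lengths.

For part (a), make every level active. Lemma B.4 gives $\kappa\le2\sigma^2\le1/2+\varepsilon$.

For part (b), choose an infinite $\mathcal K$ so sparse that $\#\{k\in\mathcal K:\ell_k\le L\}\le\omega(L)$ for all $L$. Lemma B.4 gives $V=O(\omega)$, and the schedule is hidden along the lengths $T=\exp(\ell_k^{1/5})$ with $k\in\mathcal K$. □
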